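# Scheduling for Information Accuracy and Freshness without Ground Truth: The Minimax Regret Exponent Is 4/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sources observe one time-varying quantity and share an erasure channel to a monitor. Their accuracies and delivery probabilities are unknown. The reward is the accuracy of the last delivered update, discounted geometrically by its age. Earlier work on this reward tells the scheduler whether each update was accurate and compares it with the best fixed source. We drop both simplifications: the scheduler sees only the delivered values, and it competes with the optimal adaptive policy. For every fixed number $K\ge3$ of sources, we prove that the minimax regret over $T$ slots is $T^{4/7}$ up to logarithmic factors. If every source delivers an accurate update with probability at least $g_0$, the rate is $\min\{T^{4/7},\sqrt{T/g_0}\}$. The rate is attained by an optimistic policy that occasionally asks a source for a second update.

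## I. Introduction

A monitor that relies on remote sensors needs their reports to be both recent and correct. Gudwani [1] proposed a learning model for this trade-off. Source $k$ gets its update through with probability $p_k$ and measures correctly with probability $q_k$. A correct update loses a factor $d$ of its value in every slot. The policies in [1] estimate $q_k$ from labels saying which updates were correct.

A monitor seldom has such labels. Consider cameras that read the number plate of the vehicle at a gate. A misread plate looks like any other plate. The only evidence of accuracy is that two readings agree. Since the cameras share one channel, these readings come from different slots, and both must arrive before the vehicle leaves. The schedule therefore decides which sources are ever compared.

This matters because a good schedule is adaptive. While the monitor holds a valuable update, it should poll a source that is unlikely to overwrite it with an error. Once the update is stale, it should poll a source that is likely to deliver a correct one. Such a schedule may almost never compare a source with itself. It then reveals products of accuracies, while the optimal decision depends on the individual factors. We determine what this costs.

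### A. Our Contributions

- We reduce the problem with known parameters to a two-dimensional control problem and establish the structure of its solution (Theorem 1).
- We give a policy that uses no labels and has regret $O(T^{4/7}(K^2\log T)^{3/7})$ against the optimal adaptive policy, with no assumption on the sources (Theorem 2).
- We prove that every policy has worst-case regret $\Omega(T^{4/7}/\log^2T)$, already with three sources (Theorem 3). For fixed $K\ge 3$, the two theorems also match up to logarithms under every constraint $p_kq_k\ge g_0$ with $g_0\le 1/2$.

### B. Related Work

Age-of-information bandits [2], [3], [4] learn from direct samples of the unknown quantities, as does [1]. Belief-based sensor polling with a known model is studied in [5].

In unsupervised sensor selection [6], several sensors report on the same instance, and the rates are $T^{1/2}$ or $T^{2/3}$ under dominance assumptions. In crowdsourcing, accuracies can be recovered from agreements within a triangle of workers [7], but they are not identifiable when the comparison graph is bipartite [8]. We use both ideas. In our problem, the graph and the price of adding an edge are determined by an optimal control problem.

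For partially observed Markov decision processes, [9] obtains regret $\tilde O(T^{2/3})$ and [10] obtains $\tilde O(\sqrt T)$. Both require observability and ergodicity conditions, on which their constants depend. Theorem 3 shows that no $\tilde O(\sqrt T)$ bound holds uniformly in our model. Our policy takes likelihood confidence sets from [11] and doubling episodes from [12].

Finite partial monitoring games have minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [13]. Lattimore [14] constructed games with other exponents, including one with exponent $4/7$ for Rustichini's notion of regret. Here the exponent arises for ordinary regret, over the whole parameter range of a scheduling model. Our proofs do not use [14].

## II. Problem Setup

### A. System Model

Fix a known $d\in(0,1)$. The monitored quantity $X_1$ is uniform on $[0,1]$. Between slots it stays unchanged with probability $d$ and is otherwise redrawn uniformly.

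In slot $t$ the scheduler chooses a source $k_t=k\in\{1,\dots,K\}$. Independently of the past and of the process $X$, one of three things happens:

- With probability $g_k=p_kq_k$, a GOOD update $Y_t=X_t$ is delivered.
- With probability $b_k=p_k-g_k$, a BAD update is delivered, and $Y_t$ is an independent uniform value.
- With probability $1-p_k$, the update is erased.

The monitor starts with no value and thereafter holds the last one delivered. The scheduler sees erasures and delivered values. It never sees $X_t$, the labels GOOD and BAD, or the reward. A delivered value is a *match* if it equals an earlier one, and is *new* otherwise.

An instance is $\theta=(p_k,g_k)_{k\le K}$. We write $|\theta-\theta'|_k=|p_k-p_k'|+|g_k-g_k'|$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$.

### B. Performance Metric

**Definition 1 (Reward).** The reward $r(t)$ is $1$ if the value held at the end of slot $t$ equals $X_t$, and $0$ otherwise.

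Let $u\le t$ be the slot of the last delivery, and let $Q(u)$ indicate that it was GOOD. Erasures carry no information about redraws, so every policy satisfies $\mathbb E\,r(t)=\mathbb E[Q(u)d^{t-u}]$. This is the expected reward of [1], with time shifted by one slot.

**Definition 2 (Cumulative regret).** For a policy $\mathcal P$, let $V_{\mathcal P}(T,\theta)=\mathbb E\sum_{t\le T}r(t)$ and
$$\mathcal R_{\mathcal P}(T,\theta)=\sup_{\mathcal P'}V_{\mathcal P'}(T,\theta)-V_{\mathcal P}(T,\theta).$$

### C. Goal

For $g_0\in[0,1/2]$, let $\Theta(g_0)$ be the set of instances with $g_k\ge g_0$ for all $k$. Thus $\Theta(0)$ contains every instance. We seek the order of
$$\mathcal R^*(T,K,g_0)=\inf_{\mathcal P}\sup_{\theta\in\Theta(g_0)}\mathcal R_{\mathcal P}(T,\theta).$$

### D. Oracle Policy

The supremum in Definition 2 is over all randomized, history-dependent policies. The oracle therefore knows $\theta$ and receives the same feedback as the learner.

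## III. Main Results and Discussion

### A. Characterization of Oracle Policy

Given the observations before slot $t$, let $x_t$ be the probability that $X_t$ equals the held value. Let $w_t$ be the probability that $X_t$ equals some previously delivered value. The state $z_t=(x_t,w_t)$ lies in $[0,d]^2$, and $z_1=0$.

Scheduling $k$ in state $z=(x,w)$ earns $g_k+(1-p_k)x$ in expectation. The state then moves as follows.

| Outcome | Probability | Next state |
|---|---|---|
| erasure | $1-p_k$ | $dz$ |
| match | $g_kw$ | $(d,d)$ |
| new | $p_k-g_kw$ | $\varphi_k(w)$ |

Here
$$\varphi_k(w)=\frac{g_k(1-w)\,(d,d)+b_k\,(0,dw)}{p_k-g_kw}.\tag{1}$$
The first coordinate of $\varphi_k(w)$ is $dq_k(1-w)/(1-q_kw)$, which lies in $[d(1-d)q_k,\,dq_k]$.

Let $\mathcal B_kf(z)$ be the expected reward plus the expected value of $f$ at the next state. Given a number $\rho$ and a bounded function $h$ with $h(0)=0$, define the *loss* $\delta_k(z)=\rho+h(z)-\mathcal B_kh(z)$. Telescoping gives, for every policy,
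$$V_{\mathcal P}(T,\theta)=T\rho-\mathbb E\sum_{t\le T}\delta_{k_t}(z_t)-\mathbb E\,h(z_{T+1}).\tag{2}$$

**Theorem 1 (Oracle policy).** For every $\theta$ there are $\rho=\rho(\theta)\in[0,1]$ and a convex, coordinatewise nondecreasing, $O(1)$-Lipschitz function $h$ on $[0,d]^2$ with $h(0)=0$ and
$$\rho+h=\max_k\mathcal B_kh.$$
Call a maximizing source *greedy*, breaking ties by index.

1. The oracle and the greedy policy both earn $T\rho+O(1)$.
2. If $x\le dq_k$ and $j$ is greedy at $z=(x,w)$, then
$$g_j\ge(1-d)^2g_k\qquad\text{and}\qquad\delta_k(z)\le \frac{g_j}{1-d}.$$

Part 2 applies immediately after a new value from $k$. It says that the next greedy source has a fair chance of confirming that value, and it bounds the price of asking $k$ again.

**Remark 1.** Always scheduling $k$ earns $\mu_k=g_k/(1-d(1-p_k))$ per slot [1]. The best such policy can have linear regret. Take $p_1=1>p_2$ and $\mu_1=\mu_2=\mu>0$. Use (2) with $\rho=\mu$ and $h(z)=cx$, where $c=(1-p_2)/(1-d(1-p_2))$. Then $\delta_2=0$ and $\delta_1=c(x-d\mu)$. Scheduling source 1 exactly when $x<d\mu/2$ therefore gains a positive amount per slot.

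### B. Scheduling Policy

Choose a finite set $\Theta_T\subset\Theta(g_0)$ whose members satisfy $0<g_k<p_k<1$. Require that every instance in $\Theta(g_0)$ be within $T^{-2}$ of some member in every $|\cdot|_k$, and that $\log|\Theta_T|=O(K\log T)$.

Let $\ell(\theta')$ be the log-likelihood of the outcomes so far, given the scheduled sources. An outcome records which earlier value, if any, was matched. For a sufficiently large $C_0=C_0(d)$, set
$$\tau=\max\Big\{g_0,\Big(\frac{K^2\log T}{T}\Big)^{1/7}\Big\},\qquad \beta=\log(4T^2|\Theta_T|),\qquad n_0=\lceil C_0\beta\tau^{-4}\rceil .$$

**Algorithm 1: Optimism with Repeats (OWR).**

1. Schedule each source for $n_0+2$ consecutive slots. The first $n_0$ of these slots are *counted*. Throughout, $n_k$ is the number of counted slots of source $k$.
2. Start an episode. Let $\mathcal C=\{\theta'\in\Theta_T:\ell(\theta')\ge\max_{\Theta_T}\ell-\beta\}$, and choose $\hat\theta\in\mathcal C$ maximizing $\rho$. Set $N_l=n_l$ for all $l$, $\hat z=0$ and $a=\tau$. Let $k$ be greedy for $\hat\theta$ at $\hat z$.
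3. In each slot of the episode:
   - Schedule $k$. Update $\hat z$ from the outcome using $\hat\theta$, and let $j$ be greedy at the updated $\hat z$.
   - If the outcome was new and $\hat p_k\hat g_j<\tau^2$, then with probability $a$ choose to *repeat* $k$ in the next slot. In all other cases choose $j$.
   - Set $a=\min\{1,\tau/\hat p_k\}$ if this slot had a delivery, and $a=\tau$ otherwise. Then replace $k$ by the chosen source.
4. Slots of the episode are counted until some $n_l$ reaches $2N_l$. Run step 3 for two more, uncounted, slots and return to step 2.

The algorithm stops at time $T$.

### C. Analytical Results

The table summarizes the rates for fixed $d$ and fixed $K\ge3$.

| Benchmark | Instances | Regret without labels |
|---|---|---|
| best fixed source | all | $\tilde O(\sqrt T)$ |
| oracle | all | $\tilde\Theta(T^{4/7})$ |
| oracle | $\Theta(g_0)$ | $\tilde\Theta(\min\{T^{4/7},\sqrt{T/g_0}\})$ |

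**Theorem 2 (Performance of OWR).** For all $K\ge1$, $T\ge2$, $g_0\in[0,1/2]$ and $\theta\in\Theta(g_0)$,
$$\mathcal R_{\rm OWR}(T,\theta)\lesssim\min\Big\{T^{4/7}(K^2\log T)^{3/7},\ K\sqrt{\frac{T\log T}{g_0}}\Big\}.$$

*Proof outline.* We show that the three slots starting at any counted poll of $k$ carry information of order at least $\tau$ about $(p_k,g_k)$. It comes from a repeat of $k$, from a repeat of its successor, or from a triangle of agreements formed by the greedy policy itself. Repeats cost $O(\tau^3)$ per slot. Ignoring $K$ and logarithms, the regret is $T\tau^3+\sqrt{T/\tau}$, which is smallest for $\tau\asymp T^{-1/7}$.

**Theorem 3 (Lower bound for any policy).** There is $T_0=T_0(d)$ such that, for all $K\ge3$, $T\ge T_0$ and $g_0\in[0,1/2]$,
$$\mathcal R^*(T,K,g_0)\gtrsim\frac1{\log^2T}\min\Big\{T^{4/7},\sqrt{\frac T{g_0}}\Big\}.$$

*Proof outline.* We use three sources with $g_k\approx\varepsilon$. Good policies follow a delivery from source 1 by polling 2, and a delivery from 2 by polling 3. They thus measure $g_1g_2$ and $g_2g_3$. Multiplying $(g_1,g_2,g_3)$ by $(e^\eta,e^{-\eta},e^\eta)$ preserves both products but changes whether source 1 is worth using. Up to logarithms, a wrong decision costs $T\varepsilon\eta$, and a policy with regret $\mathcal R$ gathers information at most $\eta^2(\mathcal R+T\varepsilon^3)$. The critical choice is $\varepsilon=T^{-1/7}$ and $\eta=\varepsilon^2$.

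Complete proofs are in the appendix.

**Remark 2.** Missing labels alone do not cause the exponent. If $k$ is scheduled throughout a block of $n$ slots, disjoint pairs of consecutive slots give equal delivered values independently with probability $dg_k^2$. By Bernstein's inequality, the square root of the empirical frequency estimates $\sqrt d\,g_k$ within $O(\sqrt{\log T/n})$. The same precision holds for $p_k$, hence for $\mu_k$, and the block earns $n\mu_k+O(1)$. Elimination with doubling blocks therefore has regret $O(\sqrt{KT\log T}+K\log T)$ against the best fixed source.

**Remark 3.** Theorems 2 and 3 also hold if values are uniform on a finite alphabet of size at least $T^3$. Quantizing the at most $2T$ independent values changes their equality pattern with probability $O(1/T)$. The reward, OWR and the greedy policy depend only on that pattern.

## IV. Conclusions

Optimal scheduling for accuracy and freshness can be learned without ever seeing the truth. For three or more sources the minimax regret exponent is $4/7$, and the hardest instances we construct have accurate deliveries at rate about $T^{-1/7}$.

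We have not determined the exponent for $K=2$, or the sharp dependence on $K$, $d$ and $\log T$. OWR searches $T^{O(K)}$ models and assumes that their Bellman equations can be solved. An implementation polynomial in $K$ also remains open.

## V. Appendix

We use the Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $H^2\le{\rm KL}$. By Minkowski's inequality,
$$\big|\sqrt{\mathbb E_PZ}-\sqrt{\mathbb E_{P'}Z}\big|\le H\qquad\text{whenever }0\le Z\le1.\tag{3}$$

### A. Proof of Theorem 1

**State dynamics.** The posterior of $X_t$ has atoms of total mass $w$ at the values already seen, and is otherwise uniform. A match reveals $X_t$. A new value is either a GOOD report of an unseen $X_t$, with probability $g_k(1-w)$, or a BAD report, with probability $b_k$. A BAD report says nothing about $X_t$. Passing to the next slot multiplies every atom by $d$. This gives the transition table and (1).

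**The Bellman equation.** Extend the formulas to $z\in[0,1]^2$, omitting terms of probability zero. Then
$$\mathcal B_kf(z)=g_k+(1-p_k)\big(x+f(dz)\big)+J(w),$$
$$J(w)=g_kw\,f(d,d)+(p_k-g_kw)\,f(\varphi_k(w)).$$
For convex $f$, Jensen's inequality and (1) give
$$p_k\,f\big(dq_k,\ dq_k+d(1-q_k)w\big)\le J(w)\le g_kf(d,d)+b_kf(0,dw).\tag{4}$$

Let $\mathcal F$ be the set of convex, coordinatewise nondecreasing $f$ on $[0,1]^2$ with $f(1,1)-f(0)\le1/(1-d)$. We claim that $\mathcal B_k$ preserves $\mathcal F$.

The function $J$ is convex, because its second term is the perspective of $f$ composed with an affine map. By (4), $J(w)\ge p_kf(dq_k,dq_k)=J(0)$. A convex function minimized at its left endpoint is nondecreasing, so $\mathcal B_kf$ is convex and nondecreasing. Finally, convexity along the diagonal gives $f(d,d)-f(0)\le d/(1-d)$, so
$$\mathcal B_kf(1,1)-\mathcal B_kf(0)\le1+f(d,d)-f(0)\le\frac1{1-d}.$$

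The set $\mathcal F$ is closed under maxima and uniform limits. For $\alpha\in(0,1)$, the contraction $f\mapsto\max_k\mathcal B_k(\alpha f)$ therefore has a fixed point $f_\alpha\in\mathcal F$, with $0\le f_\alpha\le1/(1-\alpha)$. On $[0,d]^2$, members of $\mathcal F$ have coordinate slopes at most $(1-d)^{-2}$. By Arzelà–Ascoli, $f_\alpha-f_\alpha(0)\to h$ uniformly on $[0,d]^2$ and $(1-\alpha)f_\alpha(0)\to\rho$ along some sequence $\alpha\uparrow1$. These limits solve the Bellman equation, and $0\le h\le d/(1-d)$. Part 1 now follows from (2).

**Part 2.** Define the advantage over an erasure,
$$A_k(z)=\mathcal B_kh(z)-x-h(dz)=g_k-p_kx+J(w)-p_kh(dz).\tag{5}$$
The upper bound in (4) gives $A_j\le g_j(1+h(d,d))\le g_j/(1-d)$ for every $j$. If $x\le dq_k$, the lower bound in (4) gives $J(w)\ge p_kh(dz)$, so $A_k\ge(1-d)g_k$. For greedy $j$ we have $A_j\ge A_k$ and $\delta_k=A_j-A_k$. Both claims follow. ∎

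### B. Proof of Theorem 2

We must show that the regret is $O(K\sqrt{T\log T/\tau})$. This is trivial if $\tau>1$, so assume $\tau\le1$. By coupling the slot outcomes, moving $\theta$ to a nearby point of $\Theta_T$ changes the value of every policy by $O(1)$. We may therefore assume $\theta\in\Theta_T$.

Whether a slot is counted is known when it begins. For a counted slot $t$, condition on the history up to the choice of $k_t$. Let $H_t(\theta')$ be the Hellinger distance between the conditional laws, under $\theta$ and $\theta'$, of the sources and outcomes in slots $t,t+1,t+2$.

**Lemma 1 (Information in three slots).** Let $t$ be counted, $k_t=k$ and $\theta'\in\Theta_T$.

1. In the initial phase, $H_t(\theta')\gtrsim|\theta-\theta'|_k$.
2. In an episode with model $\hat\theta$, suppose that $\theta$ and $\theta'$ are within $\tau^2/2$ of $\hat\theta$ in every $|\cdot|_l$. Then $H_t(\theta')\gtrsim\sqrt\tau\,|\theta-\theta'|_k$.

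*Proof.* We prove part 2. Part 1 is Case 1 below with $\tau$ replaced by $1$, and that case does not use closeness.

Drop the index $k$, write $H=H_t(\theta')$, and use primes for quantities under $\theta'$, including its posterior $w'$. By symmetry, assume $g'\ge g$. Applying (3) to a delivery and to a match in slot $t$ gives
$$|p-p'|\le2H,\qquad|wg-w'g'|\le2H.$$
Put $\sigma=1-g/g'$ and $\xi=H/(\sqrt\tau g')$. It remains to show that $\sigma\lesssim\xi$. Suppose instead that $\sigma>\Lambda\xi$, for a sufficiently large constant $\Lambda$.

Let $\gamma=(1-w)g$. Then $\gamma'-\gamma\ge\sigma g'-2H\ge\sigma g'/2$, so
$$\gamma/\gamma'\le1-\sigma/2,\qquad\gamma'\asymp g'.\tag{6}$$
Call an event $E$ *large* if $P'(E)\gtrsim\tau g'^2$. By (3), large events satisfy $P(E)/P'(E)=1+O(\xi)$.

Let $j$ be greedy for $\hat\theta$ after a new value in slot $t$. Let $i$ be greedy after that and a further new value from $j$ in slot $t+1$. These sources are fixed by the conditioning and need not be distinct. Theorem 1 gives $\hat g\lesssim\hat g_j\lesssim\hat g_i$.

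*Case 1: $\hat p\hat g_j<\tau^2$.* After a new value, $k$ is scheduled again with some probability $a\ge\tau$. The event "slot $t$ is new, $k_{t+1}=k$, and $Y_{t+1}=Y_t$" has probability $ad\gamma g$. It is large, yet its probability ratio is at most $1-\sigma$. This is a contradiction.

*Preparation for the other cases.* Now let $\hat p\hat g_j\ge\tau^2$, so that $j$ surely follows a new value. Since $\hat p,\hat g_j\ge\tau^2$, closeness gives
$$p'\asymp\hat p,\qquad p_j'\asymp\hat p_j,\qquad g_j'\asymp\hat g_j\gtrsim g'.$$
Let $\nu=b+\gamma$, so that $\nu'\asymp p'$. The following events are all large.

| Event | Probability under $\theta$ |
|---|---|
| delivery in slot $t$ | $p$ |
| slot $t$ new | $\nu$ |
| slot $t$ new, delivery in slot $t+1$ | $\nu p_j$ |
| slot $t$ new, $Y_{t+1}=Y_t$ | $d\gamma g_j$ |

Consequently
$$\frac p{p'},\quad\frac\nu{\nu'},\quad\frac{p_j}{p_j'},\quad\frac{\gamma g_j}{\gamma'g_j'}\quad\text{are all }1+O(\xi).\tag{7}$$
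Let $m$ be the probability that slot $t$ is new and $X_{t+1}$ differs from all values delivered up to slot $t$. Then $m=(1-d)\nu+d(1-w)b$, so $m'\gtrsim p'$ and
$$\frac m\gamma=(1-d)\frac\nu\gamma+d\Big(\frac pg-1\Big).$$
By (6) and (7), $\nu/\gamma\ge\nu'/\gamma'$ and $p/g\ge p'/g'$. Hence
$$\gamma/m\le\gamma'/m'.\tag{8}$$

*Case 2: $\hat p\hat g_j\ge\tau^2>\hat p_j\hat g_i$.* Here $\hat g_j^2\lesssim\hat p_j\hat g_i<\tau^2$, so $\hat p\gtrsim\tau$. After two new values, $j$ is scheduled again with some probability $a\ge\min\{1,\tau/\hat p\}$. Thus $am'\gtrsim\tau$.

The event "slots $t,t+1$ are new, $k_{t+2}=j$, and $Y_{t+2}=Y_{t+1}$" has probability $admg_j^2$, so it is large. Together with the last ratio in (7), this gives
$$\frac{\gamma^2/m}{\gamma'^2/m'}=1+O(\xi).$$
By (6) and (8), the left side is at most $1-\sigma/2$. This is a contradiction.

*Case 3: $\hat p\hat g_j\ge\tau^2$ and $\hat p_j\hat g_i\ge\tau^2$.* Now $i$ surely follows two new values, and $g_i'\asymp\hat g_i\gtrsim g'$. Both $p'g_j'$ and $p_j'g_i'$ are $\gtrsim\max\{\tau^2,g'^2\}\ge\tau g'$.

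Let $E$ be the event that slots $t,t+1$ are new and $Y_{t+2}=Y_{t+1}$. Let $F$ be the event that they are new and $Y_{t+2}=Y_t$. On $F$ the middle update is BAD. Therefore
$$P(E)=dmg_jg_i,\qquad P(F)=d^2\gamma b_jg_i=d\,P(E)\,\frac\gamma m\Big(\frac1{q_j}-1\Big).$$
The event $E$ is large, so $\chi=\max\{1,P(E)/P'(E)\}=1+O(\xi)$. By (6) and (7), $\chi/q_j\le(1-\sigma/4)/q_j'$. Using (8) and $\chi\ge1$,
$$P(F)\le d\,P'(E)\frac{\gamma'}{m'}\Big(\frac\chi{q_j}-1\Big)\le P'(F)-\frac\sigma4S,\qquad S=d^2\gamma'p_j'g_i'.$$
We have $S\ge P'(F)$ and $S\gtrsim\tau g'^2$. So (3) gives
$$H\ge\frac{P'(F)-P(F)}{2\sqrt S}\gtrsim\sigma\sqrt\tau\,g'.$$
This says $\sigma\lesssim\xi$, again a contradiction. ∎

The next lemma is the usual likelihood argument (see [11]), applied to overlapping windows.

**Lemma 2.** With probability at least $1-1/T$, the following holds at the start of every episode. We have $\theta\in\mathcal C$, and every $\theta'\in\mathcal C$ satisfies $\sum_uH_u(\theta')^2\le9\beta$, where $u$ ranges over the earlier counted slots.

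*Proof.* Fix $\theta'$ and $t\le T$. Let $W=\ell(\theta')-\ell(\theta)$ after $t$ slots, so that $\mathbb Ee^W\le1$.

Fix a residue modulo 3, and let $\Sigma$ be the sum of $H_u(\theta')^2$ over counted $u\le t-2$ with that residue. These windows are disjoint. The square root of the likelihood ratio of a window has conditional mean $1-H_u^2/2\le e^{-H_u^2/2}$. For any other slot the conditional mean is at most $1$. Hence $\mathbb Ee^{(W+\Sigma)/2}\le1$.

By Markov's inequality, $W\le\beta$ and $W+\Sigma\le2\beta$ for all $\theta'$, $t$ and residues, except with probability $4T|\Theta_T|e^{-\beta}=1/T$. The first inequality gives $\theta\in\mathcal C$. For $\theta'\in\mathcal C$ we have $W\ge-\beta$, so $\Sigma\le3\beta$ for each residue. ∎

On this event, part 1 of Lemma 1 and the choice of $n_0$ put every member of every confidence set within $\tau^2/4$ of $\theta$. Part 2 then applies to all counted slots of earlier episodes. Hence every episode satisfies, for all $k$,
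$$\rho(\hat\theta)\ge\rho(\theta),\qquad|\theta-\hat\theta|_k\le\tau^2,\qquad|\theta-\hat\theta|_k\lesssim\sqrt{\frac{\beta}{\tau N_k}}.\tag{9}$$
Whether (9) holds is determined when an episode starts. Episodes violating it contribute at most $1$ to the expected regret. All sums below are over slots of the other episodes.

**Error in the state.** Write $\omega=w/(1-w)$ and $\Phi(v)=dv/(1+(1-d)v)$. By (1), an erasure, a new value and a match send $\omega$ to
$$\Phi(\omega),\qquad\Phi\Big(\omega+\frac{q_k}{1-q_k}\Big),\qquad\frac d{1-d},$$
respectively. Each map is $d$-Lipschitz in $\omega$. The second has derivative at most $d/(1-d)^2$ in $q_k$. The corresponding values of $x$ are $dx$, an $O(1)$-Lipschitz function of $(q_k,w)$, and $d$.

Put $e_t=|\theta-\hat\theta|_{k_t}$. A new value has probability at most $p_k$, and $p_k|q_k-\hat q_k|\le|\theta-\hat\theta|_k$. For a large constant $C_1$, the bounded quantity $D_t=|x_t-\hat x_t|+C_1|\omega_t-\hat\omega_t|$ therefore satisfies
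$$\mathbb E_tD_{t+1}\le\tfrac{1+d}2D_t+O(e_t).\tag{10}$$
Here $\mathbb E_t$ conditions on the history up to the choice of $k_t$, and $\hat z_{t+1}$ is taken before any reset.

**Regret in one slot.** The expected reward and the outcome probabilities under $(\theta,z_t)$ and $(\hat\theta,\hat z_t)$ differ by $O(e_t+D_t)$. By (9) and the definition of the loss for $\hat\theta$,
$$\rho(\theta)-\mathbb E_tr(t)\le\hat\delta_{k_t}(\hat z_t)+O(e_t+D_t)+\mathbb E_t\hat h(\hat z_{t+1})-\hat h(\hat z_t).$$
By (10), $\frac{1-d}2D_t\le D_t-\mathbb E_tD_{t+1}+O(e_t)$. After taking expectations, the terms in $\hat h$ and $D$ telescope to $O(1)$ per episode. There are $O(K\log T)$ episodes, so
$$\mathcal R_{\rm OWR}\lesssim Kn_0+K\log T+\mathbb E\sum_te_t+\mathbb E\sum_t\hat\delta_{k_t}(\hat z_t).\tag{11}$$

**Estimation cost.** Each episode has at most two uncounted slots, and $n_k\le2N_k$ throughout. By (9) and Cauchy–Schwarz,
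$$\sum_te_t\lesssim K\log T+\sqrt{\beta/\tau}\sum_k\sum_{n\le n_k}n^{-1/2}\lesssim K\log T+\sqrt{\beta KT/\tau}.$$

**Cost of repeats.** Only repeats have nonzero loss $\hat\delta$. If $\tau=g_0$ there are none, because $\hat p_k\hat g_j\ge g_0^2$.

Otherwise, let $a_t$ be the value of $a$ at the start of slot $t$, and let $j$ be the greedy source after a new value in that slot. By Theorem 1 and (9), the conditional expected loss from a repeat in slot $t+1$ is at most
$$a_t\,(\hat p_k+\tau^2)\,\frac{\hat g_j}{1-d}\,\mathbf 1\{\hat p_k\hat g_j<\tau^2\}\le\frac{2\tau^2a_t}{1-d}.$$
Also $\mathbb E_ta_{t+1}\le\tau+(\hat p_k+\tau^2)\min\{1,\tau/\hat p_k\}\le3\tau$. The total cost is thus $O(T\tau^3)$, and in this case $T\tau^3=K\sqrt{T\log T/\tau}$.

Finally, $\beta=O(K\log T)$ and $T\tau^7\ge K^2\log T$. Hence
$$Kn_0+K\log T\lesssim K^2\tau^{-4}\log T\le K\sqrt{T\log T/\tau}.$$
This bound also covers the case in which the initial phase exceeds the horizon. Substituting in (11) proves the theorem. ∎

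### C. Proof of Theorem 3

Put $\varepsilon=2\max\{g_0,T^{-1/7}\}$ and $L=\lceil\log T/\log(1/d)\rceil$, so that $d^L\le1/T$. We show that $\mathcal R^*\gtrsim L^{-2}\sqrt{T/\varepsilon}$. Duplicating a source changes neither the oracle nor what a policy can learn, so three sources suffice.

Suppose first that $\varepsilon>L^{-2}$. Take all $p_k=1$. The reward is then Bernoulli with mean $q_{k_t}$, and the feedback can be simulated from the rewards. Every policy for two Bernoulli arms with means in $[1/2,1]$ has worst-case regret $\Omega(\sqrt T)$ [15, proof of Theorem 5.1]. This is enough.

From now on $\varepsilon\le L^{-2}$. We choose a large constant $M$, then a small constant $\kappa$, and then $T_0$. Until $M$ is fixed, implicit constants do not depend on it. They do not depend on $\kappa$ until it is fixed in Step 5.

**Step 1: two slow sources.** For $s\in[M\varepsilon,2M\varepsilon]$, let
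$$p_2=4\varepsilon,\quad g_2=\varepsilon e^s,\qquad p_3=3\varepsilon,\quad g_3=\varepsilon e^{-s}.$$
Then $2M\varepsilon^2\le g_2-g_3\le5M\varepsilon^2$. Let $(\rho_s,h_s)$ be given by Theorem 1 for these two sources alone. All losses below are defined with this pair, so $\delta_2,\delta_3\ge0$.

By (5), $A=\max\{A_2,A_3\}$ is $O(\varepsilon)$-Lipschitz. The Bellman equation reads $\rho_s+h_s(z)=x+h_s(dz)+A(z)$. Thus $\rho_s=A(0)$, and iteration gives
$$h_s(z)=\frac x{1-d}+U(z),\qquad U(z)=\sum_{n\ge0}\big(A(d^nz)-A(0)\big).$$
So $U$ is $O(\varepsilon)$-Lipschitz, with $U(0)=0$. Substituting in (5),
$$A_k(z)=\frac{g_k-p_kx}{1-d}+\Big[g_kwU(d,d)+(p_k-g_kw)U(\varphi_k(w))-p_kU(dz)\Big].$$
For $k=2,3$, both the size and the Lipschitz constant of the bracket are $O(\varepsilon^2)$. It follows that $A$, and hence $U$, is $O(\varepsilon^2)$-Lipschitz in $w$. It also follows that
$$\rho_s=\frac{g_2}{1-d}+O(\varepsilon^2),\qquad A_2-A_3=\frac{g_2-g_3-\varepsilon x}{1-d}+O(\varepsilon^2).\tag{12}$$

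**Step 2: a fast, inaccurate source.** Add source 1 with $p_1=1$ and $g_1=\lambda\in[\varepsilon/2,2\varepsilon]$. Let $\psi_s(\lambda)=\lambda+h_s(d\lambda,d\lambda)$, which equals $\mathcal B_1h_s(0)$. Then
$$\mathcal B_1h_s(z)-\psi_s(\lambda)=\lambda w\big[U(d,d)-U(\varphi_1(w))\big]+U(\varphi_1(w))-U(\varphi_1(0)).$$
The coordinates of $\varphi_1(w)-\varphi_1(0)$ are $O(\varepsilon w)$ and $O(w)$. The right side is therefore $O(\varepsilon^2w)$.

Every reachable state has $\varepsilon w\lesssim x$. Indeed, $x\gtrsim\varepsilon$ after any delivery, and erasures scale both coordinates equally. Also $h_s(z)\ge h_s(x,0)\ge x$ for small $\varepsilon$. At every reachable state, therefore,
$$\frac x2\le\delta_1(z)-\big(\rho_s-\psi_s(\lambda)\big)\lesssim x+w.\tag{13}$$

The function $\psi_s$ on $[0,1]$ vanishes at $0$ and has slopes between $1$ and $O(1)$. Let $\lambda_s$ solve $\psi_s(\lambda_s)=\rho_s$. Since $\psi_s(\lambda)=\lambda/(1-d)+O(\varepsilon\lambda)$, equation (12) gives $\lambda_s=\varepsilon e^s+O(\varepsilon^2)$.

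Now fix $M$ so large that $\lambda_{2M\varepsilon}\ge\lambda_{M\varepsilon}$ and the first bound below holds. By (12), the second then holds for some constant $C_2$:
$$\delta_3(z)\ge\varepsilon^2\ \text{ if }x\le2\varepsilon,\qquad\delta_2(z)\ge\varepsilon x/2\ \text{ if }x\ge C_2\varepsilon.\tag{14}$$

**Step 3: the two instances.** Let $\eta_0=\kappa/(L\sqrt{T\varepsilon^3})$ with $\kappa\le1$. Since $T\varepsilon^7\ge1$, we have $\eta_0\le\varepsilon^2$. Divide $[M\varepsilon,2M\varepsilon]$ into equal intervals of length $\eta\in[\eta_0/2,\eta_0]$. Some interval $[s,s+\eta]$ has $\lambda_{s+\eta}\ge\lambda_s$. Define:

- $\theta^+$, with parameter $s$ and $g_1=\lambda_se^{\eta/2}$;
- $\theta^-$, with parameter $s+\eta$ and $g_1=\lambda_se^{-\eta/2}$.

In both instances $g_k\in[\varepsilon/2,2\varepsilon]$ and $q_k\le1/2$, so both lie in $\Theta(g_0)$. Passing from $\theta^-$ to $\theta^+$ preserves every $p_k$ and multiplies $(q_1,q_2,q_3)$ by $(e^\eta,e^{-\eta},e^\eta)$. Call $\{1,3\}$ and $\{2\}$ the two *sides*.

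By (13), there are a constant $c>0$ and a number $\Delta\asymp\varepsilon\eta$ such that
$$\delta_1^-(z)\ge c\varepsilon\eta+x/2,\qquad-\Delta\le\delta_1^+(z)\le-\Delta+O(x+w).\tag{15}$$

Fix a policy $\mathcal P$. Let $T_k$ be the number of slots in which it schedules $k$, and let $G=\mathbb E^-\sum_t\delta^-_{k_t}(z_t)$. The two-source greedy policy is available to the oracle, so (2) gives
$$\mathcal R_{\mathcal P}(T,\theta^-)\ge G-O(1).\tag{16}$$
All losses under $\theta^-$ are nonnegative, and
$$\mathbb E^-T_1\lesssim\frac G{\varepsilon\eta},\qquad\mathbb E^-\sum_tx_t\mathbf 1\{k_t=1\}\le2G,\qquad\mathbb E^-T_3\le\frac G{\varepsilon^2}+4\varepsilon LT.\tag{17}$$
The first two bounds follow from (15). For the third, (14) handles slots with $x_t\le2\varepsilon$. If $x_t>2\varepsilon$, one of the preceding $L$ slots had a match or a delivery from source 2 or 3. That has probability at most $4\varepsilon$ per slot.

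**Step 4: information must be paid for.**

**Lemma 3.** The laws of the history satisfy ${\rm KL}(P^-\Vert P^+)\lesssim\eta^2(G+T\varepsilon^3L)$.

*Proof.* Append the redraw times of $X$ to the history. The policy does not use them, and appending them cannot decrease the divergence. They divide time into *runs* on which $X$ is constant.

We apply the chain rule, conditioning in slot $t$ on earlier observations, on $k_t$, and on the redraw times up to $t$. Only the outcome contributes, since a new value is uniform under both instances. Expectations are under $\theta^-$, and $k=k_t$.

Let $I$ be the set of earlier delivery slots in the current run. For $u\in I$ write $\bar q_u=q_{k_u}$. Since $p_lq_l\le2\varepsilon$ for every source $l$, successive conditioning gives
$$\mathbb E\sum_{u<v\text{ in }I}\bar q_u\bar q_v\le\sum_{u<v<t}(2\varepsilon)^2d^{t-u}\lesssim\varepsilon^2.\tag{18}$$

The same sum bounds the probability that the run already contains two GOOD deliveries, that is, a match. In that case $X_t$ is known, and the outcome has law $(g_k,b_k,1-p_k)$. Its divergence is $O(\varepsilon\eta^2)$. Such slots contribute $O(T\varepsilon^3\eta^2)$ in total.

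Otherwise, at most one delivery in $I$ is GOOD. By Bayes' rule, slot $t$ matches $u\in I$ with probability
$$\pi_u=\frac{p_k\,q_k\bar q_u}{1+(1-\bar q_u)S_u},\qquad S_u=\sum_{v\in I\setminus\{u\}}\frac{\bar q_v}{1-\bar q_v}.$$
The erasure probabilities agree. A new value has probability $p_k-\sum_u\pi_u\ge\sum_u\pi_u$. Bounding KL by $\chi^2$, and applying Cauchy–Schwarz to the term for a new value, the conditional divergence is at most
$$2\sum_{u\in I}\frac{(\pi_u^--\pi_u^+)^2}{\pi_u^+}.$$

The numerator of $\pi_u$ is the same in both instances if $k_u$ and $k$ are on opposite sides. Otherwise it changes by a factor $e^{\pm2\eta}$. The logarithm of the denominator changes by $O(\eta\min\{1,S_u\})$. Hence the conditional divergence is
$$\lesssim\eta^2\sum_{u\in I}\pi_u^-\big(S_u+\mathbf 1\{k_u,k\text{ on the same side}\}\big).$$
By (18), $\mathbb E\sum_u\pi_u^-S_u\lesssim\varepsilon^3$.

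Let $E_t$ be the event that the run contains exactly one GOOD delivery before $t$, and that its source is on the side of $k_t$. On the event of no earlier match, the indicator terms sum to the conditional probability that $E_t$ occurs and slot $t$ is GOOD. Their expectation is at most $2\varepsilon P^-(E_t)$. It remains to prove
$$\sum_tP^-(E_t)\lesssim G/\varepsilon+T\varepsilon^2L.\tag{19}$$

Suppose first that the GOOD update was overwritten in a slot $v<t$. For each $v$, this has probability at most $d^{t-v}\,\mathbb E[x_vp_{k_v}]$. Since $\mathbb Ex_v\le2\varepsilon/(1-d)$, the second bound in (17) shows that the total over $v$ and $t$ is $O(G+T\varepsilon^2)$.

Otherwise the GOOD update is still held, and it was new when it arrived. The total probability is at most the expected sum of $x_t$ over slots whose last preceding delivery was new and came from the side of $k_t$. There are four possibilities.

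- **$k_t=1$.** The sum is at most $2G$, by (17).
- **$k_t=2$, last delivery from 2.** Slots with $x_t\ge C_2\varepsilon$ contribute at most $2G/\varepsilon$, by (14). Between deliveries $x_t$ decays geometrically, so the other slots contribute $O(\varepsilon)$ per delivery from source 2. Their total is $O(T\varepsilon^2)$.
- **$k_t=3$, last delivery from 1.** Here $x_t\le2\varepsilon$, so the sum is at most $2\varepsilon\,\mathbb ET_3$.
- **$k_t=3$, last delivery from 3.** Each delivery from source 3 contributes at most $1/(1-d)$. The total is $O(\varepsilon\,\mathbb ET_3)$.

The third bound in (17) now gives (19). ∎

**Step 5: conclusion.** If $G>\kappa T\varepsilon\eta/L$, then (16) gives regret at least $\kappa T\varepsilon\eta/L-O(1)$ under $\theta^-$.

Suppose instead that $G\le\kappa T\varepsilon\eta/L$. Then $G\le T\varepsilon^3$, so Lemma 3 gives ${\rm KL}\lesssim\kappa^2/L$. By (3) and (17),
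$$\frac{\mathbb E^+T_1}T\le\frac{2\,\mathbb E^-T_1}T+2\,{\rm KL}\lesssim\frac\kappa L.$$
Fix $\kappa$ so that $\mathbb E^+T_1\le T/(16L)$. By (2) and (15),
$$V_{\mathcal P}(T,\theta^+)\le T\rho_s+\frac{\Delta T}{16L}.$$

Compare this with the policy that schedules source 1 whenever the preceding $L$ slots had no delivery, and otherwise is greedy among sources 2 and 3. Whenever it schedules source 1, we have $x,w\le1/T$. Since $T\Delta\to\infty$, (15) gives $\delta_1^+\le-\Delta/2$ in those slots. Its other losses are zero.

A block of $L+1$ slots contains a poll of source 1 unless it contains a delivery from source 2 or 3. The latter has probability at most $4\varepsilon(L+1)\le1/2$. This policy therefore schedules source 1 at least $T/(4L)$ times in expectation. By (2), it earns at least $T\rho_s+\Delta T/(8L)-O(1)$. Hence
$$\mathcal R_{\mathcal P}(T,\theta^+)\ge\frac{\Delta T}{16L}-O(1).$$

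In either case, one of the two instances has regret
$$\gtrsim\frac{T\varepsilon\eta}L\asymp\frac1{L^2}\sqrt{\frac T\varepsilon}\asymp\frac1{\log^2T}\min\Big\{T^{4/7},\sqrt{\frac T{g_0}}\Big\}.\qquad∎$$
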